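\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\opt}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\title{Envy-Free Makespan Is Hard to Approximate, Even up to One Job}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider scheduling on $m$ unrelated machines that are paid for their work and must not envy one another. Cohen, Feldman, Fiat, Kaplan and Olonetsky (2010) gave an $O(\log m)$-approximation to the smallest makespan of an envy-free schedule, observed that a factor below $3/2$ is NP-hard, and asked where the truth lies. We prove that the problem is NP-hard to approximate within a factor of $\Omega(\log m/\log\log m)$. For every fixed $k$, this remains true if the algorithm may return a schedule that is only envy-free up to $k$ jobs (EF$k$).

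We also compare these relaxations with the unconstrained optimum. Regardless of running time, every EF1 or EFX mechanism with payments loses a factor of $\Omega(\log m/\log\log m)$, which answers a question of Feldman, Garg, Narayan and Ponitka. For $\log m\le k\le m$, the best ratio of an EF$k$ mechanism is $\Theta(\log m/\log k)$, and it is attained in polynomial time. The upper bound comes from a result on exact envy-freeness: a schedule of makespan $M$ in which every job takes at most $M/s$, where $s\ge2$, can be turned into an envy-free schedule of makespan $O(1+\log m/\log s)\cdot M$.
\end{abstract}

\section{Introduction}

In the unrelated machines model, $n$ indivisible jobs are to be divided among $m$ machines, and machine $i$ needs time $c_{i,e}$ for job $e$. The \emph{makespan} of a schedule is the largest total time spent by a machine. Lenstra, Shmoys and Tardos~\cite{LST} showed that the optimal makespan can be approximated within a factor of $2$ in polynomial time, and that any factor below $3/2$ is NP-hard.

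When the machines are agents who are paid for their work, one would also like the outcome to be \emph{envy-free}: no machine should prefer the jobs and the payment of another machine to its own. Hartline et al.~\cite{Hartline} introduced this requirement into makespan minimization. Cohen et al.~\cite{CFFKO} gave a polynomial-time envy-free mechanism that is within $O(\log m)$ of the optimal makespan, and instances on which every envy-free mechanism loses $\Omega(\log m/\log\log m)$.

There are two natural ways to try to get around this lower bound. The first is to change the benchmark. Some instances have no short envy-free schedule, but an algorithm might still find one whenever it exists. Cohen et al.\ posed the approximability of the best envy-free schedule as an open problem, with bounds of $3/2$ and $O(\log m)$~\cite[Section~6]{CFFKO}. The second is to weaken the fairness notion. Feldman, Garg, Narayan and Ponitka~\cite{FGNP} showed that proportionality costs only a factor of $3/2$. They asked whether a constant factor is also possible under envy-freeness up to one job (EF1) or up to any job (EFX). Granting both concessions at once leads to the following question.

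\begin{center}
If an instance has a short envy-free schedule, can we efficiently find\\ a short schedule that is envy-free \emph{up to a few jobs}?
\end{center}

We show that the answer is no unless $\mathsf P=\mathsf{NP}$. We then determine how many jobs must be disregarded before a constant factor can be guaranteed on every instance.

\subsection{Our Results}

An \emph{outcome} is an allocation together with payments. It is EF$k$ if every machine is free of envy after it disregards at most $k$ of its own jobs. Thus EF$0$ is envy-freeness, and EFX lies between EF$0$ and EF$1$. Table~\ref{tab:bounds} lists the bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Property} & \textbf{Upper Bound} & \textbf{Lower Bound} & \textbf{NP-Hardness}\\ \hline
Envy-freeness & $O(\log m)$ \cite{CFFKO} & $\Omega\big(\frac{\log m}{\log\log m}\big)$ \cite{CFFKO} & $\Omega\big(\frac{\log m}{\log\log m}\big)$ (Thm.~\ref{thm:hard})\\
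EFX, EF1 & $O(\log m)$ \cite{CFFKO} & $\Omega\big(\frac{\log m}{\log\log m}\big)$ (Thm.~\ref{thm:price}) & $\Omega\big(\frac{\log m}{\log\log m}\big)$ (Thm.~\ref{thm:hard})\\
EF$k$, $\log m\le k\le m$ & $O\big(\frac{\log m}{\log k}\big)$ (Thm.~\ref{thm:efk}) & $\Omega\big(\frac{\log m}{\log k}\big)$ (Thm.~\ref{thm:price}) & --\\ \hline
\end{tabular}
\caption{Upper and lower bounds are relative to the optimal makespan. Hardness factors are relative to the best outcome that has the stated property. All upper bounds are attained in polynomial time.}
\label{tab:bounds}
\end{table}

Our main result raises the hardness factor from $3/2$ to nearly logarithmic.

\begin{restatable}{theorem}{thmhard}\label{thm:hard}
For every fixed integer $k\ge0$ there is a constant $\delta>0$ such that it is NP-hard to distinguish between the following two kinds of instances with $m$ machines.
\begin{itemize}
\item Some envy-free outcome has makespan at most $2$.
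\item Every EF$k$ outcome has makespan greater than $\delta\log m/\log\log m$.
\end{itemize}
In particular, unless $\mathsf P=\mathsf{NP}$, the smallest makespan of an envy-free, EFX, or EF1 outcome cannot be approximated in polynomial time within a factor of $o(\log m/\log\log m)$.
\end{restatable}

This settles the approximability question of Cohen et al.\ up to a factor of $O(\log\log m)$. A special case of the construction gives a bound that needs no complexity assumption and allows $k$ to grow.

\begin{restatable}{theorem}{thmprice}\label{thm:price}
For all integers $m\ge4$ and $k\ge0$, there is an instance $c$ with $m$ machines and $O((k+1)m)$ jobs in which every EF$k$ outcome has makespan greater than
\[
\frac1{4000}\cdot\frac{\log m}{\log((k+1)\log m)}\cdot\opt(c).
\]
\end{restatable}

Taking $k=1$ answers the question of~\cite{FGNP} about EF1 and EFX in the negative. The dependence on $k$ is matched by a mechanism.

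\begin{restatable}{theorem}{thmefk}\label{thm:efk}
There is a polynomial-time mechanism that, given an instance $c$ and an integer $k\ge1$, returns an EF$k$ outcome of makespan $O(1+\log m/\log(k+1))\cdot\opt(c)$.
\end{restatable}

The price of EF$k$ is therefore $\Theta(\log m/\log k)$ for $\log m\le k\le m$. A constant factor can be guaranteed if and only if $k\ge m^{\Omega(1)}$.

We derive Theorem~\ref{thm:efk} from a statement about exact envy-freeness. Cohen et al.~\cite{CFFKO} proved that envy-freeness costs nothing when jobs are divisible. The next theorem covers jobs that are indivisible but small.

\begin{restatable}{theorem}{thmsmall}\label{thm:small}
Let $s\ge2$ be an integer. Given a number $M>0$ and an allocation of makespan at most $M$ in which every job takes at most $M/s$ on its machine, one can compute in polynomial time an envy-free outcome of makespan $O(1+\log m/\log s)\cdot M$.
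\end{restatable}

The costs of a job on the other machines are arbitrary. The bound is tight for $\log m\le s\le m$ (Remark~\ref{rem:tight}).

\subsection{Our Techniques}

Payments cannot remove envy if passing bundles around a cycle of machines lowers the total cost. The lower bound of Cohen et al.~\cite{CFFKO} builds such a cycle from two parts. Along a path of increasingly fast machines, passing the bundles forward saves $\Omega(\log m)$. A sequence of slow machines with doubling costs then leads to an idle machine, at a loss of $O(T\log T)$ when the makespan is $T$. We keep this outline and these slow machines. In our instances the path has only $O(\log m)$ steps, each of which saves a constant on average, and the jobs on it are small. Disregarding a few jobs per machine then cannot cancel the saving.

For hardness, the saving must vanish when a hidden matching problem has a solution. We add jobs, called \emph{anchors}, that become more expensive when they are passed forward in certain directions. A perfect three-dimensional matching lets every machine hold enough anchors against every direction. If all matchings are far from perfect, a typical machine has a weak direction. A schedule could try to make up the shortage with anchors from earlier on the path. To rule this out, we replace the path by a tree with one child per direction, and give each anchor the same cost throughout the subtree of a child. A random walk down the tree then finds the cycle.

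The mechanism for small jobs works in rounds, as does that of~\cite{CFFKO}. Their rounds halve the number of remaining bundles, while ours divide the remaining work by $\Omega(\sqrt s)$. A round takes job weights from the dual of a linear program, and uses a potential in which every bundle earns a logarithmic function of its weight. This reward does not depend on who holds the bundle, so an optimal reassignment of bundles cannot raise the potential. Concavity lets every overloaded machine discard a job without raising it either. The potential starts small and bounds the discarded work.

\subsection{Related Works}

\paragraph{Fair Scheduling With Payments.} The closest works are~\cite{Hartline,CFFKO,FGNP}. The hardness factor of $3/2$ in~\cite{CFFKO} is inherited from the unconstrained problem, so that approach cannot go beyond $2$. For proportionality, Feldman et al.~\cite{FGNP} obtain a polynomial-time $3$-approximation, and Theorem~\ref{thm:hard} rules out an analogue for EF1. They also study a multiplicative relaxation of envy-freeness, which we do not consider.

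\paragraph{Fair Chore Division.} The notions EF1 and EFX are due to Budish~\cite{Budish} and Caragiannis et al.~\cite{CKMPSW}. For additive chores without payments, Mahara~\cite{Mahara} proved that EF1 is compatible with Pareto optimality, and Garg, Murhekar and Qin~\cite{GMQ} proved that $4$-EFX allocations exist. These results do not bound the makespan. Our lower bounds allow arbitrary payments, and so they also apply without payments.

\paragraph{Rounding and Reductions.} Our linear program is an assignment program with costs, as in Shmoys and Tardos~\cite{ST}, and we count its fractional jobs as in~\cite{LST}. The logarithmic reward is in the spirit of the Eisenberg--Gale program~\cite{EG}. Encoding three-dimensional matching by element jobs and dummy jobs goes back to~\cite{LST}, and Bez\'akov\'a and Dani~\cite{BD} used it for max-min allocation. We apply a product of this encoding to the gap theorem of Petrank~\cite{Petrank}.

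\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\log$ has base $2$. In statements about running time, all inputs are rational.

\subsection{Job Scheduling}

An instance is a matrix $c\in\mathbb R_{\ge0}^{m\times n}$. Machine $i$ has cost $c_i(S)=\sum_{e\in S}c_{i,e}$ for a set $S$ of jobs, and we extend other job-indexed quantities to sets in the same way. An \emph{allocation} $A=(A_1,\dots,A_m)$ is a partition of the jobs into possibly empty bundles. Its makespan is $\max_i c_i(A_i)$, and $\opt(c)$ is the smallest makespan of any allocation. An \emph{outcome} $(A,p)$ adds payments $p\in\mathbb R^m$, and a \emph{mechanism} maps instances to outcomes. Following~\cite{FGNP}, an instance is \emph{normalized} if $c_i([n])$ is the same for all $i$.

\subsection{Fairness Notions}

\begin{definition}[EF$k$ outcome]
An outcome $(A,p)$ is \emph{EF$k$} if every machine $i$ has a set $Z_i\subseteq A_i$ with $|Z_i|\le k$ such that
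\begin{equation}\label{eq:efk}
c_i(A_i\setminus Z_i)-p_i\le c_i(A_j)-p_j\qquad\text{for all }j\in[m].
\end{equation}
It is \emph{envy-free} if it is EF$0$.
\end{definition}

Letting $Z_i$ depend on $j$ would change nothing, since the costliest jobs are always the best choice.

\begin{definition}[EFX outcome]
An outcome is \emph{EFX} if every machine $i$ satisfies~\eqref{eq:efk} with $Z_i=\{e\}$ for every $e\in A_i$, and with $Z_i=\emptyset$ if $A_i$ is empty.
\end{definition}

Envy-freeness implies EFX, and EFX implies EF1.

\section{Conditions for Fair Allocations}

An allocation $A$ of a set of jobs is \emph{locally efficient} if $\sum_i c_i(A_i)\le\sum_i c_i(A_{\pi(i)})$ for every permutation $\pi$ of $[m]$. Our mechanism uses two known facts.

\begin{lemma}[\cite{Aragones,Hartline,CFFKO}]\label{lem:le}
Every locally efficient allocation has envy-free payments, which can be computed in polynomial time. If $A$ and $A'$ are locally efficient allocations of disjoint sets of jobs, then $(A_i\cup A'_i)_{i\in[m]}$ is locally efficient.
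\end{lemma}

Our lower bounds use the corresponding necessary condition for EF$k$.

\begin{lemma}\label{lem:cycle}
Let $(A,p)$ be EF$k$ with sets $Z_i$. Every sequence of machines $i_0,i_1,\dots,i_r$ with $i_r=i_0$ satisfies
\[
\sum_{d=0}^{r-1}\Big(c_{i_d}(A_{i_d}\setminus Z_{i_d})-c_{i_{d+1}}(A_{i_d})\Big)\le0 .
\]
\end{lemma}
\begin{proof}
Add up~\eqref{eq:efk} for the pairs $(i,j)=(i_{d+1},i_d)$. The payments cancel.
\end{proof}

\section{Impossibility Results}

We first define a covering gadget and embed it in a scheduling instance. Theorems~\ref{thm:hard} and~\ref{thm:price} follow from two choices of the gadget.

\subsection{The Construction}

\begin{definition}[Gadget]
A \emph{gadget} with $D\ge1$ directions and integer demand $t\ge1$ consists of a nonempty set $X$ of \emph{positions} and a set of \emph{anchors}. Each anchor is \emph{eligible} for some positions and \emph{guards} some directions in $[D]$. Every direction is guarded by at most $t|X|$ anchors.

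A \emph{placement} puts each anchor on at most one position, for which it must be eligible. Let $g(x,a)$ be the number of anchors on position $x$ that guard direction $a$. The gadget is
\begin{itemize}
\item \emph{perfect} if some placement uses all anchors, puts at most $3t$ on each position, and has $g(x,a)\ge t$ for all $x$ and $a$;
\item \emph{$\gamma$-deficient} if every placement has $\sum_{x\in X}\min_{a\in[D]}g(x,a)\le(1-\gamma)\,t|X|$.
\end{itemize}
\end{definition}

The following lemma is proved in Appendix~\ref{sec:proofs}. The point is that $\gamma$ does not depend on $t$.

\begin{restatable}{lemma}{lemgadget}\label{lem:gadget}
There is a rational constant $\gamma\in(0,1]$ such that, for every fixed $t\ge1$, it is NP-hard to distinguish perfect gadgets from $\gamma$-deficient gadgets with demand $t$ and $3^t$ directions. This holds even if $|X|$ is required to exceed any given constant.
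\end{restatable}

Fix a gadget, numbers $\gamma\in(0,1]$ and $T\ge1$, and positive integers $h$ and $N$. Put
\[
\sigma=\gamma/4,\qquad R=\lceil 4D/\sigma\rceil,\qquad L=\lfloor\log(NT)\rfloor+1 .
\]
The \emph{tree instance} with these parameters is defined as follows.

\paragraph{Machines.} Take a complete $D$-ary tree of height $h$, in which the children of each node are indexed by the directions and the leaves have height $0$. A node $v$ of height $\ell$ contains $R^\ell$ copies of the gadget, with one \emph{tree machine} for each position of each copy. It thus has $m_v=R^\ell|X|$ machines. Since $D\le R/2$, there are at most $2R^h|X|$ tree machines in total. There are also $L$ \emph{slow machines}, numbered $1,\dots,L$, and any number of \emph{padding machines}.

\paragraph{Jobs.} Every tree machine is the \emph{home} of $N$ jobs called \emph{pieces}. Every anchor of every copy is also a job. The \emph{jobs of $v$} are the pieces and anchors that come from node $v$.

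\paragraph{Costs.} A job of $v$ has the following costs.
\begin{itemize}
\item A piece costs $1/N$ at home. An anchor costs $1/N$ on the eligible positions of its own copy.
\item On a machine whose node lies $d\ge1$ levels below $v$, in the subtree of child $a$ of $v$,
\[
\text{a piece costs }\ \frac{1/2+\sigma2^{-d}}N,\qquad
\text{an anchor costs }\ \begin{cases}1/N+1/(2t)&\text{if it guards }a,\\ 1/N&\text{otherwise.}\end{cases}
\]
\item On slow machine $r$, the job costs $2^r/N$.
\item On every other machine, the job costs $T+1$.
\end{itemize}

\begin{lemma}\label{lem:yes}
If the gadget is perfect and $N\ge3t$, then the tree instance has an envy-free outcome of makespan at most $2$.
\end{lemma}
\begin{proof}
Keep every piece at home, and use the placement from the definition of a perfect gadget in every copy. Set $p_i=c_i(A_i)$. With these payments, envy-freeness says that no bundle is cheaper on another machine than on its own. This is clear for empty bundles.

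Consider a machine of node $v$ that holds $f\le3t$ anchors. Its load is $1+f/N\le2$. On a machine below $v$, its bundle costs at least $1/2+f/N+t/(2t)=1+f/N$. On a slow machine, each job of the bundle costs more than $1/N$. On any other machine, a single piece already costs $T+1\ge2$.
\end{proof}

The next lemma is the core of both lower bounds.

\begin{lemma}\label{lem:no}
Suppose that the gadget is $\gamma$-deficient, $N\ge32k/\gamma$, and $t\ge16k/\gamma$. If the tree instance has an EF$k$ outcome of makespan at most $T$, then
\[
\gamma h\le48\,T\log(4NT).
\]
\end{lemma}
\begin{proof}
Let $(A,p)$ be such an outcome, with sets $Z_i$. No job is on a machine where it costs $T+1$. In particular, $A$ induces a placement in each copy of the gadget. For a machine $i$ of node $v$, let $g(i,a)$ be the number of anchors of $v$ in $A_i$ that guard $a$. All costs are at least $1/(2N)$, so every machine holds at most $2NT$ jobs. Slow machine $r$ holds at most $NT/2^r$ jobs. Hence the slow machines hold at most $NT$ jobs together, and slow machine $L$ holds none.

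\medskip\noindent\emph{A random walk.} Start at the root. At the current node, select one of its machines $i$ uniformly at random, and stop if the node is a leaf. Otherwise, with probability $1/2$ move to a child $a$ that minimizes $g(i,a)$, and with probability $1/2$ move to a uniformly random child. Each child is thus chosen with probability at least $1/(2D)$. Let $i_0,\dots,i_h$ be the selected machines, and define the saving
\[
\Gamma=\sum_{d=0}^{h-1}\Big(c_{i_d}(A_{i_d})-c_{i_{d+1}}(A_{i_d})\Big).
\]
By additivity, $\Gamma=\sum_v\Gamma_v$, where $\Gamma_v$ is the contribution of the jobs of $v$. We have $\Gamma_v=0$ if $v$ is a leaf or is not visited. Fix a node $v$ of height $\ell\ge1$, and condition on the walk visiting $v$.

\medskip\noindent\emph{Anchors of $v$.} An anchor held below $v$ contributes $0$, because its cost is constant on the subtree of each child of $v$. If the walk selects machine $i$ at $v$ and moves to child $a$, then the anchors of $v$ contribute $-g(i,a)/(2t)$. By deficiency, the average of $\min_a g(i,a)$ over the machines of $v$ is at most $(1-\gamma)t$. For each fixed $a$, the average of $g(i,a)$ is at most $t$. The expected contribution of the anchors is therefore at least
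\begin{equation}\label{eq:anchors}
-\frac1{2t}\cdot\frac{(1-\gamma)t+t}2=-\frac12+\frac\gamma4 .
\end{equation}

\medskip\noindent\emph{Pieces of $v$.} A piece at home contributes $(1-\sigma)/(2N)$ if its machine is selected, which has probability $1/m_v$. Now consider a piece held in a non-leaf node $d\ge1$ levels below $v$. It contributes $\sigma2^{-d}/(2N)$ if its machine is selected, which has probability at least $(2D)^{-d}R^d/m_v$. Since $R/(4D)\ge1/\sigma\ge1$, its expected contribution is at least
\[
\frac{\sigma}{2Nm_v}\Big(\frac R{4D}\Big)^d\ge\frac1{2Nm_v}.
\]
In both cases the piece contributes at least $(1-\sigma)/(2Nm_v)$ in expectation.

The remaining pieces are held in leaves below $v$ or by slow machines, and contribute $0$. Let $\varphi$ be their fraction among the $Nm_v$ pieces of $v$. The leaves below $v$ have $D^\ell|X|$ machines, so
\[
\varphi\le\frac{2NT\cdot D^\ell|X|+NT}{NR^\ell|X|}\le3T\cdot2^{-\ell}.
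\]
Together with~\eqref{eq:anchors}, this gives
\[
\mathbb E[\Gamma_v\mid v\text{ is visited}]\ge\frac{(1-\varphi)(1-\sigma)}2-\frac12+\frac\gamma4\ge\frac\gamma8-\frac12\min\{1,3T\cdot2^{-\ell}\}.
\]

The walk visits exactly one node of each height. Moreover,
\[
\sum_{\ell\ge1}\min\{1,3T\cdot2^{-\ell}\}\le\log(3T)+2\le2\log(4NT).
\]
Hence $\mathbb E[\Gamma]\ge\gamma h/8-\log(4NT)$. Fix a walk whose saving is at least this large.

\medskip\noindent\emph{Closing the cycle.} Apply Lemma~\ref{lem:cycle} to the sequence that runs through $i_0,\dots,i_h$, then through the slow machines $1,\dots,L$, and back to $i_0$. A job held by a tree machine costs at most $1/N+1/(2t)$ there, so $c_i(Z_i)\le\gamma/16$ for every tree machine $i$. The first $h$ terms therefore add up to at least $\Gamma-\gamma h/16$.

The bundle of $i_h$ has at most $2NT$ jobs, so it costs at most $4T$ on slow machine $1$. The bundle of slow machine $r<L$ costs at most $2T$ on slow machine $r+1$. The bundle of slow machine $L$ is empty. The remaining terms thus add up to at least $-2T(L+1)\ge-2T\log(4NT)$. We obtain
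\[
0\ge\frac{\gamma h}{16}-\log(4NT)-2T\log(4NT)\ge\frac{\gamma h}{16}-3T\log(4NT).\qedhere
\]
\end{proof}

\subsection{Hardness of Approximation}

\thmhard*
\begin{proof}
Take $\gamma$ from Lemma~\ref{lem:gadget} and let $t=\lceil16(k+1)/\gamma\rceil$. Then $D=3^t$ and $R$ are constants. Given a gadget with these parameters, set
\[
h=\lceil\log|X|\rceil,\qquad m=4R^h|X|,\qquad N=\lceil\log m\rceil,\qquad T=\lceil\delta N/\lfloor\log N\rfloor\rceil+1,
\]
where $\delta\in(0,1)$ is a rational constant chosen below. The number $m$ is polynomial in $|X|$, and $h\ge\eta\log m$ for a constant $\eta>0$ that depends only on $k$.

We may assume that $|X|$ is large. Then $N\ge\max\{4t,32k/\gamma\}$ and $L\le m/2$, and $T$ lies between $\delta\log m/\log\log m$ and twice this value. Build the tree instance and pad it to exactly $m$ machines. This takes polynomial time.

If the gadget is perfect, Lemma~\ref{lem:yes} gives an envy-free outcome of makespan at most $2$. Suppose that it is $\gamma$-deficient. For large $m$ we have $\log(4NT)\le3\log\log m$, and hence
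\[
48\,T\log(4NT)\le288\,\delta\log m<\gamma h,
\]
provided that $\delta<\gamma\eta/288$. By Lemma~\ref{lem:no}, every EF$k$ outcome has makespan greater than $T$.

For the last assertion, take $k=1$. The smallest makespans of envy-free, EFX and EF1 outcomes are all at most $2$ in the first case, and all greater than $T$ in the second.
\end{proof}

\begin{remark}
Theorem~\ref{thm:hard} also holds for normalized instances, by a device from~\cite{FGNP}. Add a machine $i^*$ and a job $e^*$. For a large number $C$, set $c_{i^*,e^*}=0$, $c_{i^*,e}=C/n$ for every old job $e$, and $c_{i,e^*}=C-c_i([n])$ for every old machine $i$. Every allocation of makespan at most $T$ gives $i^*$ exactly the job $e^*$, so Lemma~\ref{lem:no} still applies to the old machines. The outcome of Lemma~\ref{lem:yes} extends with $p_{i^*}=0$.
\end{remark}

\subsection{The Price of Envy-Freeness up to $k$ Jobs}

\thmprice*
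\begin{proof}
Let $\Lambda=\log((k+1)\log m)\ge1$, $T=\log m/(4000\Lambda)$, and $N=32(k+1)$. We give an instance that has an allocation of makespan $1$ in which every job costs $1/N$, but no EF$k$ outcome of makespan at most $T$. If $T<1$, take $m$ identical machines and $mN$ jobs of cost $1/N$.

Otherwise $\log m\ge4000$. Take the gadget with one position, one direction, no anchors, and demand $t=16(k+1)$. It is $1$-deficient, and $\gamma=1$ gives $R=16$. Let $h=\lfloor\log_{16}(m/4)\rfloor\ge(\log m)/8$. Since $T\le\log m$, we have $\log(4NT)\le7+\Lambda\le8\Lambda$, and so
\[
48\,T\log(4NT)\le\frac{384}{4000}\log m<h .
\]
There are at most $m/2$ tree machines and $L\le h\le m/2$ slow machines, so the tree instance can be padded to $m$ machines. Keeping all pieces at home gives makespan $1$. By Lemma~\ref{lem:no}, no EF$k$ outcome has makespan at most $T$.
\end{proof}

\section{Fair Mechanisms}

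\subsection{Small Jobs}

Let $B$ be the given allocation, and let $b_e$ be the cost of job $e$ on its machine in $B$. For now, assume that $B$ has makespan at most $1$ and that $b_e\le1/\theta^2$ for all $e$, where $\theta\ge1$ is an integer.

Define shifted costs $\hat c_{i,e}=c_{i,e}+b_e$. For a nonempty set $J$ of jobs with $b_e>0$, consider the following linear program, in which $y_e$ is the fraction of job $e$ that is postponed.
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{minimize}\quad&\sum_{i\in[m]}\sum_{e\in J}\hat c_{i,e}x_{i,e}+\theta\sum_{e\in J}b_ey_e\\
\text{subject to}\quad&\sum_{i\in[m]}x_{i,e}+y_e=1\quad(e\in J),\qquad
\sum_{e\in J}\hat c_{i,e}x_{i,e}\le2\quad(i\in[m]),\qquad x,y\ge0 .
\end{aligned}
\end{equation}
Algorithm~\ref{alg:round} describes one round of the mechanism.

\begin{algorithm}[ht]
\caption{Match-and-Discard Round}\label{alg:round}
\KwIn{the costs $c$, the allocation $B$, the integer $\theta$, and the set $J$.}
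\KwOut{a locally efficient allocation $A$ of a subset of $J$.}
$(x,y)\gets$ an optimal vertex of~\eqref{eq:lp}\;
$(w_e)_{e\in J}\gets$ the variables of the job constraints in an optimal dual solution\;
$A_i\gets\{e\in J:x_{i,e}=1\}$ for all $i\in[m]$\label{lin:init}\;
\While{\textnormal{true}}{
permute the $m$ bundles among the machines so as to minimize $\sum_i c_i(A_i)$\label{lin:match}\;
\lIf{$c_i(A_i)\le3$ \textnormal{for all} $i$}{\Return $A$}
choose $i$ with $c_i(A_i)>3$, and discard a job $e\in A_i$ that maximizes $c_{i,e}/w_e$\label{lin:drop}\;
}
\end{algorithm}

\begin{lemma}\label{lem:round}
Algorithm~\ref{alg:round} runs in polynomial time and returns a locally efficient allocation of makespan at most $3$. The set $U\subseteq J$ of jobs that it leaves unallocated satisfies $b(U)\le(3/\theta)\cdot b(J)$.
\end{lemma}
\begin{proof}
The restriction of $B$ to $J$ is feasible for~\eqref{eq:lp} and has value $2b(J)$. Writing $\ell_i=\sum_e\hat c_{i,e}x_{i,e}$, we get
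\begin{equation}\label{eq:value}
\sum_i\ell_i\le2b(J)\qquad\text{and}\qquad\sum_eb_ey_e\le2b(J)/\theta .
\end{equation}
Let $\lambda_i-1\ge0$ be the dual multiplier of the capacity constraint of machine $i$. Dual feasibility and complementary slackness give the following:
\begin{itemize}
\item $w_e\le\lambda_i\hat c_{i,e}$, with equality if $x_{i,e}>0$;
\item $w_e\le\theta b_e$, with equality if $y_e>0$;
\item $\ell_i=2$ if $\lambda_i>1$.
\end{itemize}
Every job has a positive variable, so $0<w_e\le\theta b_e\le1/\theta$. In particular, Line~\ref{lin:drop} is well defined. Each iteration computes a minimum-cost perfect matching, and each iteration but the last discards a job. So the algorithm runs in polynomial time, and its output is locally efficient with makespan at most $3$. It remains to bound $b(U)$.

\medskip\noindent\emph{The potential.} For $W\ge0$, let
\[
\Phi(W)=\min_{\lambda\ge1}\Big(\frac W\lambda+2\ln\lambda\Big)=\begin{cases}W&\text{if }W\le2,\\2+2\ln(W/2)&\text{if }W\ge2.\end{cases}
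\]
This function is concave, with $\Phi'(W)=\min\{1,2/W\}$. For an allocation $A$ of $J\setminus U$, define
\begin{align}
\Psi(A)&=b(U)+\sum_i\Big(\hat c_i(A_i)+2\ln\lambda_i-\Phi(w(A_i))\Big)\label{eq:psi1}\\
&=b(J)+2\sum_i\ln\lambda_i+\sum_i\Big(c_i(A_i)-\Phi(w(A_i))\Big).\label{eq:psi2}
\end{align}
Since $\hat c_i(A_i)\ge w(A_i)/\lambda_i$, every summand in~\eqref{eq:psi1} is nonnegative. Hence $b(U)\le\Psi(A)$ at all times. We show that $\Psi$ starts at no more than $3b(J)/\theta$ and never increases.

\medskip\noindent\emph{The initial value.} Let $E$ be the set of jobs with at least two positive variables. At a vertex, the number of positive variables is at most $|J|$ plus the number of tight capacity constraints. By~\eqref{eq:value}, at most $b(J)$ of these constraints are tight. Thus $|E|\le b(J)$, and $w(E)\le b(J)/\theta$.

Put $W_i=\sum_ew_ex_{i,e}=\lambda_i\ell_i$. Either $\lambda_i=1$ and $W_i=\ell_i\le2$, or $\ell_i=2$ and $W_i=2\lambda_i$. In both cases $\Phi(W_i)=\ell_i+2\ln\lambda_i$. After Line~\ref{lin:init}, the $i$th summand of~\eqref{eq:psi1} is therefore
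\[
\big(\hat c_i(A_i)-\ell_i\big)+\big(\Phi(W_i)-\Phi(w(A_i))\big)\le\sum_{e\in E}x_{i,e}(w_e-b_e),
\]
where we used $\hat c_{i,e}\ge b_e$ and $\Phi'\le1$. At this point $b(U)=\sum_{e\in J}b_ey_e+\sum_{e\in E}\sum_ix_{i,e}b_e$. Adding up,
\[
\Psi(A)\le\sum_{e\in J}b_ey_e+w(E)\le3b(J)/\theta .
\]

\medskip\noindent\emph{The two operations.} Line~\ref{lin:match} preserves $\sum_i\Phi(w(A_i))$ and does not increase $\sum_ic_i(A_i)$. By~\eqref{eq:psi2}, it does not increase $\Psi$.

In Line~\ref{lin:drop}, let $W=w(A_i)$ before the removal. The choice of $e$ gives $c_{i,e}/w_e\ge c_i(A_i)/W>3/W$. We also have $\Phi'(W-w_e)\le3/W$. For $W\le3$ this holds because $\Phi'\le1$. For $W>3$ it holds because $w_e\le1$ and $2/(W-1)\le3/W$. By~\eqref{eq:psi2} and concavity, the change in $\Psi$ is
\[
-c_{i,e}+\Phi(W)-\Phi(W-w_e)\le-c_{i,e}+3w_e/W<0.\qedhere
\]
\end{proof}

\thmsmall*
\begin{proof}
If $s<256$, replace $M$ by $256M$ and $s$ by $256$. The hypothesis still holds, and the claimed bound changes by a constant factor. So assume $s\ge256$, and scale the costs so that $M=1$. Let $\theta=\lfloor\sqrt s\rfloor$. Then $b_e\le1/\theta^2$ for all $e$, and $\theta\ge3s^{1/4}$.

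Start with the set $J$ of all jobs with $b_e>0$, so that $b(J)\le m$. While $b(J)>1$, run Algorithm~\ref{alg:round} and replace $J$ by the set of jobs that it leaves unallocated. By Lemma~\ref{lem:round}, each round divides $b(J)$ by at least $s^{1/4}$. There are thus at most $\lceil4\log m/\log s\rceil$ rounds.

Finally, give every remaining job, including those with $b_e=0$, to a machine on which it is cheapest. This last allocation is locally efficient and has total cost at most $1$. The union of all the allocations has makespan at most $1+3\lceil4\log m/\log s\rceil$. By Lemma~\ref{lem:le}, it is locally efficient and we can compute envy-free payments for it.
\end{proof}

\begin{remark}\label{rem:tight}
The instance in the proof of Theorem~\ref{thm:price}, taken with $k=s$, satisfies the hypothesis of Theorem~\ref{thm:small} with $M=1$. Hence Theorem~\ref{thm:small} is tight up to a constant factor for $\log m\le s\le m$.
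\end{remark}

\subsection{General Instances}

\thmefk*
\begin{proof}
Compute an allocation $B$ of makespan $M\le2\,\opt(c)$ by the algorithm of~\cite{LST}. If $M=0$, then $B$ is envy-free with zero payments. Otherwise let $Z_i=\{e\in B_i:c_{i,e}>M/(k+1)\}$, so that $|Z_i|\le k$.

Apply Theorem~\ref{thm:small} with $s=k+1$ to the jobs outside $\bigcup_iZ_i$, and let $(A',p)$ be the resulting outcome. Set $A_i=A'_i\cup Z_i$, which raises the makespan by at most $M$. For all $i$ and $j$,
\[
c_i(A_i\setminus Z_i)-p_i=c_i(A'_i)-p_i\le c_i(A'_j)-p_j\le c_i(A_j)-p_j .
\]
Hence $(A,p)$ is EF$k$.
\end{proof}

\section{Conclusion}

The nearly logarithmic loss for envy-free scheduling survives both a change of benchmark and a relaxation to EF1 or EFX. It is NP-hard to avoid even when a short envy-free schedule exists. The worst-case loss does fall when jobs are small or when many jobs may be disregarded, and we have determined the rate once the relevant parameter is at least $\log m$.

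Our results have two limitations. For constant $k$, a factor of $\log\log m$ separates our lower bounds from the $O(\log m)$ upper bound of~\cite{CFFKO}, and we do not close this gap. Also, our reduction has $3^{\Theta(k)}$ directions, and we prove hardness only for fixed $k$. Can the best EF$k$ schedule be approximated within a constant factor when $k$ is polylogarithmic in $m$?

\appendix
\section{Missing Proofs}\label{sec:proofs}

An instance of three-dimensional matching consists of three disjoint classes $V_1,V_2,V_3$ of $q$ elements each, and a set of triples $Y\subseteq V_1\times V_2\times V_3$. A matching is a set of pairwise disjoint triples. Petrank~\cite{Petrank} proved that there are constants $\varepsilon\in(0,1)$ and $\Delta\in\mathbb N$ with the following property. Among instances in which each element lies in at least one and at most $\Delta$ triples, it is NP-hard to distinguish those with a matching of size $q$ from those in which every matching has size at most $(1-\varepsilon)q$. We may take $\varepsilon$ to be rational. Note that $q\le|Y|\le\Delta q$.

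\lemgadget*
\begin{proof}
Let $\gamma=\varepsilon/\Delta$, and take an instance as above. Taking disjoint copies preserves both cases, so we may assume that $|Y|$ exceeds any given constant.

The positions are $X=Y^t$, and the directions are the vectors $a\in\{1,2,3\}^t$. For $r\in[t]$, an \emph{$r$-line} is a set of $|Y|$ positions obtained by fixing all coordinates except the $r$th. There are $t|Y|^{t-1}$ lines in total. Each $r$-line has its own anchors, of two kinds.
\begin{itemize}
\item For each $j\in\{1,2,3\}$ and $z\in V_j$, there is one \emph{element anchor}. It is eligible for the positions $x$ of the line whose triple $x_r$ contains $z$, and it guards the directions with $a_r=j$.
\item There are $|Y|-q$ \emph{dummy anchors}. Each is eligible for every position of the line and guards every direction.
\end{itemize}
Every direction is guarded by exactly $|Y|$ anchors of each line, and hence by $t|X|$ anchors in total. So this is a gadget, and for fixed $t$ it can be built in polynomial time.

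Suppose that there is a matching of size $q$. On each $r$-line, give every position $x$ whose triple $x_r$ is in the matching its three element anchors, and give every other position one dummy. This uses all anchors. Each position lies on $t$ lines. From each of them it receives at most three anchors, exactly one of which guards any given direction. The gadget is therefore perfect.

Now suppose that every matching has size at most $(1-\varepsilon)q$, and fix a placement. Let $d_r(x)$ be the number of dummies that $x$ receives from its $r$-line. Let $\chi_r(x)=1$ if $x$ receives all three element anchors of $x_r$ from that line, and $\chi_r(x)=0$ otherwise. The coordinates of a direction can be chosen independently, so
\[
\min_a g(x,a)=\sum_{r=1}^t\big(d_r(x)+\chi_r(x)\big).
\]
On a single $r$-line, the triples $x_r$ with $\chi_r(x)=1$ form a matching. The sum of $d_r(x)+\chi_r(x)$ over the line is thus at most
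\[
(|Y|-q)+(1-\varepsilon)q=|Y|-\varepsilon q\le(1-\gamma)|Y| .
\]
Summing over all lines gives $\sum_x\min_ag(x,a)\le(1-\gamma)\,t|X|$, so the gadget is $\gamma$-deficient.
\end{proof}

\end{document}
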